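\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Sg}{\mathcal S}
\newcommand{\Oc}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\id}{\mathrm{id}}

\title{Moment Exponents for the Feedback Stabilization of\\
Invariant Subspaces of Quantum Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast feedback can drive a finite-dimensional, discrete-time quantum trajectory into a minimal invariant subspace. Speed is measured by the decay of the moments of order $s\in(0,1)$ of the population outside the target. If the target is identifiable and reachable, one controller, which does not know the initial state, achieves the exponent $\min\{\gamma(s),G\}$ for all $s$, up to an arbitrarily small loss. Here $\gamma$ is a R\'enyi-type rate of the uncontrolled measurement and $G>0$ is a constant defined by finite-horizon problems. For invertible measurements, a control Hamiltonian transversal to the target and a full-rank initial state, we prove that this exponent is optimal among all controllers up to a critical order, and optimal within a factor $1/(1-s)$ beyond it. Without transversality, the same holds among controllers whose amplitude is bounded by a multiple of the recent distance to the target.
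\end{abstract}

\section{Introduction}

An open quantum system can be observed through a sequence of probes that interact with it and are then measured. Its state, conditioned on the outcomes, is a random process called a quantum trajectory. The outcomes can also be used to choose unitary corrections in real time. Feedback of this kind has been used to prepare and protect photon number states in a cavity \cite{Sayrin}.

The theory is most developed for quantum non-demolition (QND) measurements. Without control, the trajectory collapses onto a random pointer state, at a speed given by a relative entropy \cite{BB}. Feedback can impose the limit, in discrete time \cite{ASD} as well as in continuous time \cite{MvH,FT}, and the convergence can be made exponential \cite{LAM,CSR}. A recent survey is \cite{Review}.

For general measurements, pointer states are replaced by minimal invariant subspaces of arbitrary dimension. Let $x_n$ be the population outside a chosen one at time $n$. Amini, Bompais and Pellegrini \cite{ABP} constructed a state feedback for which
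\begin{equation}\label{eq:ABP}
\E[\sqrt{x_n}]\leq \bar C e^{-\bar\gamma n}\qquad\text{for some }\bar\gamma>0.
\end{equation}
Their theorem is proved for perfect detection and no transient part. It requires all minimal subspaces to be pairwise identifiable and the target to be cyclic for the control Hamiltonian. Benoist, Greggio and Pellegrini \cite{BGP} extended the uncontrolled part of that work to imperfect detection and transient parts.

The exponent in \eqref{eq:ABP} comes from compactness arguments, and it is natural to ask for its best possible value. Optimal rates are known for the related problem of purifying a diffusively monitored qubit with unlimited Hamiltonian control \cite{Jacobs}. For that problem, Liu, Wang, Li and Ma \cite{LWLM} recently found the optimal exponents of all impurity moments, including a plateau in the order of the moment, and gave upper bounds in higher dimension. We know of no corresponding result for the stabilization of a subspace with bounded controls.

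This article studies the best exponent $\Gamma(s)$ of $\E[x_n^s]$ for $0<s<1$. It is governed by a concave function $\gamma(s)$, which depends only on the uncontrolled measurement, and by one number $G$, which carries all the dependence on the control. We first show, for an arbitrary measurement with finitely many outcomes, that $G>0$ exactly when the target is identifiable and reachable. In that case a single controller approaches $\min\{\gamma(s),G\}$ for all orders and all initial states (Theorem~\ref{thm:direct}). This gives \eqref{eq:ABP}, with a different feedback law, under weaker hypotheses than in \cite{ABP}.

Our main result is the converse (Theorem~\ref{thm:main}). Suppose that the measurement maps are invertible and that the initial state has full rank. Then
\[
\Gamma(s)=\min\{\gamma(s),G\}\qquad\text{for } s\leq s_+,
\]
where $s_+$ is the last point of $[0,1]$ at which $\gamma\geq G$. The optimum is over all controllers if the Hamiltonian is transversal to the target. For other Hamiltonians it is over the controllers that we call quiet, whose amplitude vanishes with the distance to the target. So, when $G>0$, small moments decay at best at the rate $\gamma(s)$, and this rate can be approached however weak the control is. For $s>s_+$ we determine $\Gamma(s)$ only within a factor $1/(1-s)$. Under these hypotheses, the supremum of the admissible $\bar\gamma$ in \eqref{eq:ABP} is therefore identified when $s_+\geq1/2$, and within a factor two otherwise.

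The converse is not a bound on finite-horizon control. A target may be reachable with exponentially small error at every prescribed time without being exponentially stabilizable (Example~\ref{ex:spin}). A similar distinction between fixed-time and anytime reliability appears in control over noisy channels \cite{SM}. We use the decay at all times to show that an overly fast controller must be almost inactive along certain rare records, and that the population along these records then decays too slowly. The tools are a change of measure, the subadditive thermodynamic formalism, which was applied to repeated measurements in \cite{BJPP}, and the stability of matrix products under exponentially small perturbations \cite{Ruelle,BL}. The direct part combines switching at a threshold, as in \cite{MvH}, with fractional powers of populations as Lyapunov functions, as in \cite{LAM,CSR,ABP}.

Section~\ref{sec:model} introduces the model, the assumptions and the exponents. Section~\ref{sec:direct} constructs the feedback. Section~\ref{sec:converse} proves the converse and gives examples.

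\section{Controlled trajectories and decay exponents}\label{sec:model}

This section fixes the notation and relates identifiability to the positivity of $\gamma$.

Let $\Hs=\mathbb C^d$, with identity $I$, and let $\Oc$ be a finite set of outcomes. The measurement is described by maps
\[
\Phi_i(X)=\sum_k V_{i,k}XV_{i,k}^\dag,\qquad i\in\Oc,
\]
whose sum $\Phi$ preserves the trace. Detection is perfect when each $\Phi_i$ has a single Kraus operator $V_i$. For a word $w=(i_1,\dots,i_n)$ we put $\Phi_w=\Phi_{i_n}\circ\dots\circ\Phi_{i_1}$.

There is an orthogonal decomposition $\Hs=\mathcal T\oplus\bigoplus_{\alpha=1}^\ell\Hs_\alpha$ with the following properties \cite{BN,CP}. Each $\Hs_\alpha$ is a minimal nonzero subspace invariant under the Kraus operators. It carries a unique invariant state $\rho_\alpha$, whose support is $\Hs_\alpha$. The compression of $\Phi^n(I)$ to the transient part $\mathcal T$ tends to zero. We write $\Pb_\alpha(w)=\tr\Phi_w(\rho_\alpha)$, which defines a shift-invariant measure on $\Oc^{\mathbb N}$.

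The target is $\Sg=\Hs_{\bar\alpha}\neq\Hs$. Let $M$ be the orthogonal projector onto $\Sg$ and let $Q=I-M$. Invariance of $\Sg$ gives
\begin{equation}\label{eq:inv}
Q\Phi_w(X)Q=Q\Phi_w(QXQ)Q.
\end{equation}

Fix a Hermitian operator $H$ and $\bar u>0$, and let $U(u)=e^{-\mathrm iuH}$. A \emph{controller} $\pi$ is any sequence of functions $u_n:\Oc^n\to[-\bar u,\bar u]$, $n\geq1$. For a given initial state, every state feedback is of this form. Step $n$ applies the map
\begin{equation}\label{eq:step}
X\longmapsto U(u_n)\Phi_{i_n}(X)U(u_n)^\dag .
\end{equation}
Let $\Phi_w^\pi$ be the composition of these maps along $w$. From the initial state $\rho$, the record $w\in\Oc^n$ has probability $\Pb^\pi_\rho(w)=\tr\Phi^\pi_w(\rho)$ and leads to the state $\rho_n=\Phi_w^\pi(\rho)/\Pb_\rho^\pi(w)$. We set $x_n=\tr(Q\rho_n)$. For $0<s<1$,
\begin{equation}\label{eq:moment}
\E^\pi_\rho[x_n^s]=\sum_{w\in\Oc^n}\big(\tr\Phi_w^\pi(\rho)\big)^{1-s}\big(\tr Q\Phi^\pi_w(\rho)\big)^s .
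\end{equation}
The superscript $0$ denotes the absence of control. When no initial state is indicated, it is $I/d$.

The right side of \eqref{eq:moment} is increasing and homogeneous of degree one in $\rho$. Hence
\begin{equation}\label{eq:dom}
d\,\lambda_{\min}(\rho)\,\E^\pi[x_n^s]\leq\E_\rho^\pi[x_n^s]\leq d\,\E^\pi[x_n^s].
\end{equation}
Similar comparisons are used for filters in \cite{ASD,BGP}. By \eqref{eq:dom}, an upper bound proved for $I/d$ holds for every initial state, and a lower bound holds for every full-rank one.

The direct part uses two assumptions.

\begin{assumption}[\textbf{ID}]
$\Pb_\beta\neq\Pb_{\bar\alpha}$ for all $\beta\neq\bar\alpha$.
\end{assumption}

\begin{assumption}[\textbf{R}]
No nonzero subspace of $\Sg^\perp$ is invariant under all the operators $H^jV_{i,k}$, $j\geq0$.
\end{assumption}

The operators $U(u)$, $|u|\leq\bar u$, have the same linear span as the powers of $H$, so one may replace $H^jV_{i,k}$ by $U(u)V_{i,k}$ in (R).

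Assumption (ID) is that of \cite{ABP}, restricted to the pairs that contain the target. We read the controllability assumption of \cite{ABP} as an inclusion, namely that the spaces $H^j\Sg$, $j\geq 0$, span $\Hs$. It implies (R). Indeed, if $\psi$ lies in a subspace excluded by (R), each $V_{i,k}\psi$ is orthogonal to all $H^j\Sg$ and so vanishes, which forces $\psi=0$. Assumption (R) is weaker because it lets the measurement take part in the transport. For instance, if $\Hs=\Sg\oplus\Hs_\beta$, it holds as soon as $QHM\neq0$.

The converse uses the following notions.

\begin{assumption}[\textbf{INV}]
Each $\Phi_i$ is invertible as a linear map.
\end{assumption}

\begin{assumption}[\textbf{T}]
There is $c>0$ such that $\|QU(u)\psi\|\geq c|u|\,\|\psi\|$ for all $\psi\in\Sg$ and $|u|\leq\bar u$.
\end{assumption}

For perfect detection, (INV) says that the $V_i$ are invertible. The transversality condition (T) holds for small $\bar u$ if $QH$ is injective on $\Sg$. This is the case for generic $H$ when $2\dim\Sg\leq d$, whereas (T) cannot hold when $2\dim\Sg>d$.

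To cover every $H$, we call a controller \emph{quiet} if there are $K$ and $N$ such that, almost surely from $I/d$,
\begin{equation}\label{eq:quiet}
|u_n|\leq K\max_{n-N\leq k\leq n}\sqrt{x_k}\qquad(n\geq N).
\end{equation}
Replacing $I/d$ by another full-rank state changes the $x_k$ by bounded factors and gives the same notion. Examples are the laws $u_n=f(\rho_{n-1})$ with $f$ Lipschitz and zero on the states supported in $\Sg$.

\begin{lemma}\label{lem:quiet}
Under (INV), there is $c_0>0$ such that $\Phi_i(I)\geq c_0I$ and $\Phi_i^\dag(I)\geq c_0I$ for all $i$. Under (INV) and (T), every controller is quiet.
\end{lemma}

\begin{proof}
If $\Phi_i^\dag(I)\psi=0$, the positive matrix $\Phi_i(\psi\psi^\dag)$ has zero trace, so $\psi=0$ by (INV). The same argument applies with $\Phi_i$ and $\Phi_i^\dag$ exchanged.

Let $\sigma$ be the state after the $n$th measurement and before the control, and let $y=\tr(Q\sigma)$. By \eqref{eq:inv}, $y\leq x_{n-1}/c_0$. The triangle inequality for the Hilbert--Schmidt norm and (T) give
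\[
\sqrt{x_n}=\|QU(u_n)\sigma^{1/2}\|_2\geq c|u_n|\sqrt{1-y}-\sqrt y .
\]
This yields \eqref{eq:quiet} with $N=1$ when $y\leq1/2$. When $y>1/2$, use $|u_n|\leq\bar u\sqrt{2y}$.
\end{proof}

We now define the exponents. The quantity to be determined is
\[
\Gamma(s)=\sup\Big\{g\geq0:\ \sup_n e^{gn}\,\E^\pi[x_n^s]<\infty\text{ for some quiet }\pi\Big\}.
\]
To describe the uncontrolled measurement, put
\[
p(w)=\tr\Phi_w(M),\qquad q(w)=\tr Q\Phi_w(I),\qquad Z_n(s)=\sum_{w\in\Oc^n}p(w)^{1-s}q(w)^s .
\]
Since $\Phi_w(M)\leq p(w)M$ and $Q\Phi_w(I)Q\leq q(w)Q$, the functions $p$ and $q$ are submultiplicative under concatenation, by \eqref{eq:inv}. Thus $Z_{n+m}\leq Z_nZ_m$. By H\"older's inequality, $Z_n\leq d$ and $Z_n$ is log-convex. Therefore
\[
\gamma(s)=-\lim_{n\to\infty}\frac1n\ln Z_n(s)=\sup_{n\geq 1}\Big(-\frac1n\ln Z_n(s)\Big)\in[0,\infty]
\]
exists and is concave. For a QND measurement with one-step outcome laws $p_\alpha$, it is
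\[
\gamma(s)=-\max_{\beta\neq\bar\alpha}\ln\sum_{i\in\Oc} p_{\bar\alpha}(i)^{1-s}p_\beta(i)^s.
\]
The control enters through the finite-horizon problems
\[
J_L(s)=\min_\pi\E^\pi[x_L^s],\qquad r(s)=\limsup_{L\to\infty}\Big(-\frac1L\ln J_L(s)\Big),\qquad G=\sup_{0<t<1}\min\{\gamma(t),r(t)\}.
\]
The minimum is over all controllers. It is attained, since it involves finitely many variables in $[-\bar u,\bar u]$. Clearly $\Gamma(s)\leq r(s)$.

The next proposition is a variant of the selection estimates of \cite{ABP,BGP}.

\begin{proposition}\label{prop:ID}
If (ID) holds, then $\gamma>0$ on $(0,1)$. Otherwise $\gamma=0$ on $(0,1)$.
\end{proposition}

\begin{proof}
If $\Pb_\beta=\Pb_{\bar\alpha}$ for some $\beta\neq\bar\alpha$, then $p,q\geq\Pb_{\bar\alpha}$, so $Z_n\geq1$.

Assume (ID). For $X$ supported in $\Hs_\alpha$, the Ces\`aro means of $\Phi^k(X)$ converge to $\tr(X)\rho_\alpha$, by uniqueness of the invariant state. Taking $X=\Phi_w(\rho_\alpha)$ shows that $\Pb_\alpha$ is ergodic. Distinct ergodic measures are mutually singular. Given $\varepsilon>0$, there are thus $m$ and $A\subset\Oc^m$ with $\Pb_{\bar\alpha}(A^c)\leq\varepsilon$ and $\sum_{\beta\neq\bar\alpha}\Pb_\beta(A)\leq\varepsilon$.

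Choose $\kappa$ such that each $\kappa\rho_\alpha$ dominates the projector onto $\Hs_\alpha$. Then $\Phi^k(I)\leq d\kappa\sum_\alpha\rho_\alpha+o(1)I$ as $k\to\infty$. Let $A_k$ be the set of words of length $k+m$ that end with an element of $A$. We obtain
\[
\sum_{w\in\Oc^{k+m}\setminus A_k}p(w)\leq\kappa\varepsilon,\qquad
\sum_{w\in A_k}q(w)=\sum_{w\in A}\tr Q\Phi_w(\Phi^k(I))\leq d\kappa\varepsilon+o(1).
\]
H\"older's inequality on $A_k$ and on its complement gives
\[
Z_{k+m}(s)\leq d^{1-s}(d\kappa\varepsilon+o(1))^s+(\kappa\varepsilon)^{1-s}d^s.
\]
This is less than one for $\varepsilon$ small and $k$ large.
\end{proof}

\section{Exponential stabilization by threshold feedback}\label{sec:direct}

In this section we construct the controller. Neither (INV) nor (T) is assumed. We begin with the behavior near the target.

\begin{lemma}\label{lem:hold}
Let $0<s<1$. Without control, $(x_n)$ and $(x_n^s)$ are supermartingales. If $0\leq g<\gamma(s)$, then for every large enough $T$ there is $\eta\in(0,1/2)$ such that
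\[
\E^0_\rho[x_T^s]\leq\tfrac14e^{-gT}x_0^s\qquad\text{whenever }x_0=\tr(Q\rho)\leq\eta .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:inv} and Jensen's inequality. For the second, we have $\rho\leq2M\rho M+2Q\rho Q\leq2(M+x_0I)$. With $t(w)=\tr\Phi_w(I)$, this and \eqref{eq:inv} give
\[
\tr\Phi_w(\rho)\leq2\big(p(w)+x_0t(w)\big),\qquad\tr Q\Phi_w(\rho)\leq x_0q(w).
\]
Insert these bounds in \eqref{eq:moment}. Using the subadditivity of $y\mapsto y^{1-s}$, $q\leq t$ and $\sum_{w\in\Oc^T}t(w)=d$, we get
\[
\E_\rho^0[x_T^s]\leq2\big(Z_T(s)+d\,x_0^{1-s}\big)x_0^s .
\]
Take $T$ large and then $\eta$ small.
\end{proof}

Away from the target, we alternate steering and testing.

\begin{lemma}\label{lem:reach}
Under (ID) and (R), $\inf_LJ_L(1/2)=0$.
\end{lemma}

\begin{proof}
Let $\mathcal K_n$ be the space of vectors sent into $\Sg^\perp$ by every product of at most $n$ operators $U(u)V_{i,k}$, with $\mathcal K_0=\Sg^\perp$. These spaces decrease. If $\mathcal K_{n+1}=\mathcal K_n$, this space is invariant under all $U(u)V_{i,k}$, so it is zero by (R). Hence $\mathcal K_d=\{0\}$. From each state, some deterministic sequence of at most $d$ controls therefore makes the expected population outside $\Sg$ less than one. By Lemma~\ref{lem:hold} we may complete it with zeros to length $d$. By compactness, there is $c\in(0,1)$ such that from every state some such sequence gives $\E[x_d]\leq1-c$.

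Take $m$ with $z=Z_m(1/2)\leq1$, and let $A=\{w\in\Oc^m:q(w)\leq p(w)\}$. Then $\sum_Aq\leq z$ and $\sum_{A^c}p\leq z$. The operator $F=\sum_{w\in A^c}\Phi_w^\dag(I)$ satisfies $0\leq F\leq I$ and $\tr(FM)\leq z$. For every state $\rho$,
\[
\Pb^0_\rho(A^c)=\|F^{1/2}(M+Q)\rho^{1/2}\|_2^2\leq\big(\sqrt z+\sqrt{\tr Q\rho}\big)^2\leq\tr(Q\rho)+3\sqrt z .
\]

A round consists of $d$ steering steps, chosen from the current state, followed by $m$ steps without control. It succeeds if its last $m$ outcomes form a word of $A$. We repeat rounds until the first success and apply no control afterwards. Each round fails with conditional probability at most $1-c+3\sqrt z$. The event that the first success occurs in a given round contributes at most $\sum_Aq\leq z$ to $\E[x_n]$, at the end of that round and at all later times. Thus
\[
J_{k(d+m)}(1/2)^2\leq\E^\pi[x_{k(d+m)}]\leq kz+(1-c+3\sqrt z)^k .
\]
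Let $m\to\infty$, so that $z\to0$ by Proposition~\ref{prop:ID}, and then let $k\to\infty$.
\end{proof}

A \emph{threshold controller} is specified by integers $T,L\geq1$, a level $\eta\in(0,1)$ and an $L$-step controller $\pi'$. It computes from the record the trajectory started at $I/d$, and acts in consecutive blocks. If this trajectory has $x_\tau\leq\eta$ at the starting time $\tau$ of a block, it applies no control for $T$ steps. Otherwise it applies $\pi'$ to the next $L$ outcomes. Such a controller is quiet, with $N=L$ and $K=\bar u/\sqrt\eta$.

\begin{lemma}\label{lem:threshold}
If $0<g<\min\{\gamma(s),r(s)\}$, some threshold controller satisfies $\E^\pi[x_n^s]\leq Ce^{-gn}$. Moreover, (ID) and (R) imply $r(1/2)>0$.
\end{lemma}

\begin{proof}
Take $T$ and $\eta$ from Lemma~\ref{lem:hold}. Since $g<r(s)$, there is $L$ with $dJ_L(s)\leq\frac12\eta^se^{-gL}$. Let $\pi'$ attain $J_L(s)$, and let $0=\tau_0<\tau_1<\cdots$ be the starting times of the blocks. Write $(\mathcal F_n)$ for the filtration of the outcomes, and note that $\tau_{k+1}$ is $\mathcal F_{\tau_k}$-measurable. Lemma~\ref{lem:hold} for uncontrolled blocks and \eqref{eq:dom} for controlled ones give
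\begin{equation}\label{eq:drift}
\E^\pi\big[e^{g\tau_{k+1}}x_{\tau_{k+1}}^s\,\big|\,\mathcal F_{\tau_k}\big]\leq\tfrac12e^{g\tau_k}x^s_{\tau_k}.
\end{equation}
On $\{\tau_k\leq n<\tau_{k+1}\}$ we have $\E^\pi[x_n^s\mid\mathcal F_{\tau_k}]\leq\eta^{-s}x_{\tau_k}^s$. This follows from the supermartingale property in an uncontrolled block, and from $x_{\tau_k}>\eta$ in a controlled one. Summing over $k$,
\[
e^{gn}\E^\pi[x_n^s]\leq\eta^{-s}e^{g\max(T,L)}\sum_{k\geq0}\E^\pi[e^{g\tau_k}x_{\tau_k}^s]\leq2\eta^{-s}e^{g\max(T,L)} .
\]

For the second claim, take $s=1/2$ and apply Lemma~\ref{lem:hold} with exponent zero. By Lemma~\ref{lem:reach}, there is $L$ with $dJ_L(1/2)\leq\frac14\sqrt\eta$. Then \eqref{eq:drift} holds with $g=\ln2/\max(T,L)$, and the same computation gives $r(1/2)\geq g$.
\end{proof}

The controller of Lemma~\ref{lem:threshold} is tuned to one order. The following theorem shows that it serves for all of them.

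\begin{theorem}\label{thm:direct}
We have $G>0$ if and only if (ID) and (R) hold. In that case, for each $g\in(0,G)$ there is a threshold controller $\pi$ with the following property. For all $s\in(0,1)$ and $0\leq\lambda<\min\{\gamma(s),g\}$, there is $C$ such that
\[
\E^\pi_\rho[x_n^s]\leq Ce^{-\lambda n}\qquad\text{for all states $\rho$ and all }n\geq0 .
\]
In particular, $\Gamma(s)\geq\min\{\gamma(s),G\}$.
\end{theorem}

\begin{proof}
If (ID) fails, then $\gamma=0$. If (R) fails, some state remains in $\Sg^\perp$ under every controller, so $J_L\geq1/d$ by \eqref{eq:dom} and $r=0$. If both hold, then $G>0$ by Proposition~\ref{prop:ID} and Lemma~\ref{lem:threshold}.

Choose $t$ with $g<\min\{\gamma(t),r(t)\}$, and let $\pi$ be given by Lemma~\ref{lem:threshold} at order $t$, with parameters $T,L,\eta$. By \eqref{eq:dom}, it is enough to treat the initial state $I/d$. Apply Lemma~\ref{lem:hold} to $(s,\lambda)$ to obtain $T'$ and $\eta'$, and decrease $\eta'$ so that $\eta'<\min\{\eta,1/d\}$. Iterating that lemma gives, for every state $\sigma$ and $j\geq0$,
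\begin{equation}\label{eq:killed}
\E^0_\sigma\big[x_j^s\,\mathbf 1_{\{x_0,\dots,x_j\leq\eta'\}}\big]\leq e^{-\lambda(j-T')} .
\end{equation}
Markov's inequality at order $t$ gives $\Pb^\pi(x_m>\eta')\leq C'e^{-gm}$.

Fix $n$. Let $B_m$ be the event that $m$ is the last time in $\{0,\dots,n\}$ with $x_m>\eta'$. These events form a partition, because $x_0\geq1/d$. On $B_m$ no controlled block starts in $(m,n]$, so $u_k=0$ for $m+L<k\leq n$. Along the records in $B_m$, the transitions after time $m+L$ are therefore the uncontrolled ones. Conditioning at that time and using \eqref{eq:killed}, we find
\[
\E^\pi[x_n^s\mathbf 1_{B_m}]\leq C'e^{-gm}e^{-\lambda(n-m-L-T')} .
\]
If $n\leq m+L$, the same bound follows from $x_n\leq1$. Since $\lambda<g$, summing over $m$ completes the proof.
\end{proof}

\begin{corollary}
Assume (ID) and (R), and use the controller of Theorem~\ref{thm:direct}. From every initial state, almost surely, only finitely many controls are nonzero and
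\[
\limsup_{n\to\infty}\frac1n\ln x_n\leq-\lim_{s\downarrow0}\frac{\gamma(s)}s .
\]
\end{corollary}

\begin{proof}
Markov's inequality and the Borel--Cantelli lemma bound the left side by $-\min\{\gamma(s),g\}/s$. Let $s\downarrow0$; the limit exists by concavity. From $I/d$, the threshold is thus exceeded only finitely often. This passes to other initial states because $\Pb^\pi_\rho\leq d\,\Pb^\pi$.
\end{proof}

\section{Optimality of the exponents}\label{sec:converse}

We now turn to upper bounds on $\Gamma$. Under (INV), Lemma~\ref{lem:quiet} gives $c_0^n\leq p(w),q(w)\leq d$ for $w\in\Oc^n$. The formula defining $\gamma$ then gives a finite Lipschitz function on $[0,1]$, with $\gamma(0)=0$ and $\gamma\geq 0$. Since $G\leq\max\gamma$, we may define
\[
s_+=\max\{s\in[0,1]:\gamma(s)\geq G\}.
\]
This number is at least as large as every maximizer of $\gamma$.

\begin{theorem}\label{thm:main}
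Assume (INV), and let $0<s<1$.
\begin{enumerate}
\item[(i)] If $s\leq s_+$, then $\Gamma(s)=\min\{\gamma(s),G\}$.
\item[(ii)] If $s>s_+$, then $\gamma(s)<G\leq\Gamma(s)\leq\gamma(s)/(1-s)$.
\end{enumerate}
Here $\Gamma(s)$ is the best exponent over quiet controllers, from any full-rank initial state. If (T) also holds, it is the best exponent over all controllers.
\end{theorem}

Together with Theorem~\ref{thm:direct}, this has the following immediate consequences.

\begin{corollary}\label{cor:main}
Assume (INV) and fix a full-rank initial state. Consider quiet controllers, which under (T) means all controllers. The bound \eqref{eq:ABP} can be achieved if and only if (ID) and (R) hold. In that case:
\begin{enumerate}
\item[(a)] $\Gamma(s)=\gamma(s)$ for all small enough $s>0$;
\item[(b)] the supremum of the admissible $\bar\gamma$ equals $\min\{\gamma(1/2),G\}$ if $\gamma$ has a maximizer in $[1/2,1]$ or if $G\leq\gamma(1/2)$. It always lies between this number and twice this number.
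\end{enumerate}
\end{corollary}

The proof of the theorem requires some facts on products of matrices along an ergodic record.

\subsection{Technical lemmas}

We assume (INV) in this subsection and the next. For $\omega\in\Oc^{\mathbb N}$, write $\omega^n=(\omega_1,\dots,\omega_n)$. Let $\mu$ be an ergodic shift-invariant probability measure, with entropy $h$. By the Shannon--McMillan--Breiman theorem and Kingman's subadditive theorem, there are finite constants $\lambda_p,\lambda_q$ such that, for $\mu$-almost every $\omega$,
\begin{equation}\label{eq:typical}
\frac1n\ln\mu(\omega^n)\to-h,\qquad\frac1n\ln p(\omega^n)\to\lambda_p,\qquad\frac1n\ln q(\omega^n)\to\lambda_q .
\end{equation}
Put $D_p(\mu)=-h-\lambda_p$ and $D_q(\mu)=-h-\lambda_q$. We use two further known results.

The first is the subadditive variational principle (\cite[Theorem~1.1]{CFH}; see \cite[Proposition~3.4]{Feng} for ergodic maximizers). For a positive submultiplicative function $\varphi$ on words,
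\[
\lim_n\frac1n\ln\sum_{w\in\Oc^n}\varphi(w)=\max_{\mu\text{ ergodic}}\Big(h(\mu)+\lim_n\frac1n\int\ln\varphi(\omega^n)\,d\mu\Big).
\]
With $\varphi=p^{1-s}q^s$, this reads
\begin{equation}\label{eq:var}
\gamma(s)=\min_{\mu\text{ ergodic}}\big\{(1-s)D_p(\mu)+sD_q(\mu)\big\},\qquad0\leq s\leq1 .
\end{equation}
The cases $s=0$ and $s=1$ show that $D_p,D_q\geq0$.

The second is the Oseledets theorem in the form given in \cite{Kai,KM}. Let $B_i$, $i\in\Oc$, be invertible linear maps of a Euclidean space. For $\mu$-almost every $\omega$, there is a symmetric positive definite $\Lambda$ such that
\begin{equation}\label{eq:osel}
B_{\omega_n}\cdots B_{\omega_1}=R_n\Lambda^n,\qquad\ln\|R_n^{\pm1}\|=o(n),\qquad R_0=\id .
\end{equation}

The next lemma is a case of the discrete Levinson theorem \cite{BL}. We include the proof because we need bounds that are uniform in the perturbation.

\begin{lemma}\label{lem:levinson}
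Let $\Lambda$ be symmetric positive definite and let $a>0$. There are $b,\delta_0,K_0>0$ with the following property. If $\delta\leq\delta_0$ and $\|E_n\|\leq\delta e^{-an}$ for all $n\geq1$, there are matrices $C_n$, $n\geq0$, such that
\[
(\Lambda+E_n)\cdots(\Lambda+E_1)=C_n\Lambda^nC_0^{-1},\qquad\|C_n-\id\|\leq K_0\delta e^{-bn}\leq\tfrac12 .
\]
\end{lemma}

\begin{proof}
Writing $C_n=\id+Y_n$, it suffices to solve
\[
Y_n=\Lambda Y_{n-1}\Lambda^{-1}+F_n,\qquad F_n=E_n(\id+Y_{n-1})\Lambda^{-1}.
\]
In an orthonormal eigenbasis of $\Lambda$, each entry of the first equation has the form $y_n=\theta y_{n-1}+f_n$, where $\theta$ is a ratio of eigenvalues. Two solutions are
\begin{equation}\label{eq:green}
y_n=\sum_{k=1}^n\theta^{n-k}f_k\qquad\text{and}\qquad y_n=-\sum_{k>n}\theta^{n-k}f_k ,
\end{equation}
the second when it converges. Use the first if $\theta<1$ and the second if $\theta\geq1$.

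Choose $b\in(0,a]$ such that all ratios $\theta<1$ are at most $e^{-2b}$. If $|f_k|\leq e^{-bk}$, the chosen solution satisfies $|y_n|\leq e^{-bn}/(1-e^{-b})$. So $F\mapsto Y$ is bounded for the norm $\sup_ne^{bn}\|Y_n\|$. Its composition with $Y\mapsto F$ is an affine map whose constant term and linear part have norm $O(\delta)$. For small $\delta$ it is a contraction, and its fixed point has norm $O(\delta)$.
\end{proof}

We deduce that exponentially small controls can lower neither the exponent of the probability of a typical record nor that of the weight it leaves outside the target. The first assertion is in the spirit of Ruelle's perturbation theorem \cite{Ruelle}.

\begin{lemma}\label{lem:robust}
For $\mu$-almost every $\omega$, the following holds. Let $a,\varepsilon>0$, and let $\sigma$ be a state with $\limsup_n\frac1n\ln\tr\Phi_{\omega^n}(\sigma)\geq\lambda_p$. There are $\delta,c>0$ such that, whenever $|u_n|\leq\delta e^{-an}$ for all $n\geq1$ and $\rho$ is a state with $\|\rho-\sigma\|_2\leq\delta$, the composition $\Psi_n$ of the maps \eqref{eq:step} along $\omega^n$ satisfies:
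\begin{enumerate}
\item[(i)] $\tr\Psi_n(\rho)\geq c\,e^{n(\lambda_p-\varepsilon)}$ for all $n\geq0$;
\item[(ii)] $\liminf_n\frac1n\ln\tr Q\Psi_n(\rho)\geq\lambda_q$, if $\rho$ has full rank.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the Euclidean space of Hermitian matrices. By \eqref{eq:inv}, the subspace $\mathcal N=\{X:QXQ=0\}$ is invariant under each $\Phi_i$. Take $\omega$ satisfying \eqref{eq:typical} and such that \eqref{eq:osel} holds for the $\Phi_i$ and for their restrictions to $\mathcal N$. Write the two factorizations as $R_n\Lambda^n$ and $\tilde R_n\tilde\Lambda^n$.

We have $\Phi_{\omega_n}=R_n\Lambda R_{n-1}^{-1}$, and the $n$th factor of $\Psi_n$ differs from this map by $O(|u_n|)$. That factor therefore equals $R_n(\Lambda+E_n)R_{n-1}^{-1}$ with $\|E_n\|\leq K_1\delta e^{-an/2}$, where $K_1$ does not depend on $\delta$ or on the controls. For small $\delta$, Lemma~\ref{lem:levinson} gives
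\begin{equation}\label{eq:conj}
\Psi_n=R_nC_n\Lambda^nC_0^{-1},\qquad\|C_n-\id\|\leq K_2\delta e^{-bn}\leq\tfrac12 .
\end{equation}

(i) By hypothesis, $\sigma$ has a component of norm $\xi>0$ in an eigenspace of $\Lambda$ whose eigenvalue is at least $e^{\lambda_p}$. For small $\delta$, the component of $C_0^{-1}\rho$ in that eigenspace has norm at least $\xi/2$. Since $\Psi_n(\rho)\geq0$,
\[
\tr\Psi_n(\rho)\geq\|\Psi_n(\rho)\|_2\geq\frac{\xi\,e^{n\lambda_p}}{4\|R_n^{-1}\|},
\]
and (i) follows.

(ii) Let $y_n=Q\Phi_{\omega^n}(I)Q$, a positive matrix of trace $q(\omega^n)$. We first construct a Hermitian $X$ such that
\begin{equation}\label{eq:lift}
Q\Phi_{\omega^n}(X)Q=y_n,\qquad\|\Phi_{\omega^n}(X)\|_2\leq e^{n\lambda_q+o(n)} .
\end{equation}
The matrix $f_n=\Phi_{\omega_n}(y_{n-1})-y_n$ belongs to $\mathcal N$ and has norm at most $e^{n\lambda_q+o(n)}$. Consider the equation $z_n=\Phi_{\omega_n}(z_{n-1})+f_n$ in $\mathcal N$. For $\zeta_n=\tilde R_n^{-1}z_n$, it becomes
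\[
\zeta_n=\tilde\Lambda\zeta_{n-1}+\tilde R_n^{-1}f_n.
\]
On an eigenspace of $\tilde\Lambda$ with eigenvalue $\theta$, use the first formula of \eqref{eq:green} if $\theta\leq e^{\lambda_q}$, and the second otherwise. This gives a solution with $\|z_n\|_2\leq e^{n\lambda_q+o(n)}$. As $y_n+z_n=\Phi_{\omega_n}(y_{n-1}+z_{n-1})$, the matrix $X=y_0+z_0$ satisfies \eqref{eq:lift}.

It follows that $\|\Lambda^nX\|_2\leq e^{n\lambda_q+o(n)}$. By \eqref{eq:conj},
\[
\Psi_n(C_0X)=\Phi_{\omega^n}(X)+R_n(C_n-\id)\Lambda^nX,
\]
and the last term has norm at most $e^{n(\lambda_q-b)+o(n)}$. Hence $\tr Q\Psi_n(C_0X)=(1+o(1))\,q(\omega^n)$. If $\rho$ has full rank, then $C_0X\leq\kappa\rho$ for some $\kappa>0$. Positivity of $\Psi_n$ now gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The main step is to show that, for every ergodic $\mu$,
\begin{equation}\label{eq:key}
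\Gamma(s)\leq D:=\max\big\{D_p(\mu),\ (1-s)D_p(\mu)+sD_q(\mu)\big\}.
\end{equation}
Suppose instead that a controller $\pi$ satisfies \eqref{eq:quiet} and $\E^\pi[x_n^s]\leq Ce^{-gn}$ with $g>D$. Choose $g'$ and $\varepsilon>0$ such that $D+3\varepsilon<g'<g$, and put $a=\varepsilon/(2s)$. By Lemma~\ref{lem:quiet}, all states of the trajectory have full rank. Moreover, after any record, a word $v$ has conditional probability at least $c_0^{|v|}$.

\paragraph{Choice of the beginning of the record.}
For $m\geq N$, let
\[
W_m=\sum_{k\geq m-N}e^{g'(k-m)}x_k^s .
\]
Then $\E^\pi[W_m]\leq C'e^{-gm}$, so there is $w_m\in\Oc^m$ with $\E^\pi[W_m\mid w_m]\leq C'e^{-gm}$. For each fixed word $v$, the values $x_{m-N},\dots,x_{m+|v|}$ along the concatenation $w_mv$ tend to zero as $m\to\infty$. By \eqref{eq:quiet}, so do the controls $u_{m+1},\dots,u_{m+|v|}$.

Restrict $m$ to a subsequence along which the state after $w_m$ converges. Its limit $\sigma$ is supported in $\Sg$. The state $\rho^{m,v}$ after $w_mv$ then converges to $\sigma_v=\Phi_v(\sigma)/\tr\Phi_v(\sigma)$. The supports of the $\sigma_v$ span a nonzero invariant subspace of $\Sg$, which is $\Sg$ by minimality. There are thus a finite set of words $\mathcal V$ and $c_1>0$ with
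\begin{equation}\label{eq:span}
\sum_{v\in\mathcal V}\sigma_v\geq c_1M .
\end{equation}

\paragraph{Choice of the continuation.}
Let $P_n^{m,v}(\omega)$ be the conditional probability of observing $\omega^n$ after $w_mv$, and let $x_n^{m,v}(\omega)$ be the resulting population outside $\Sg$. Define, $\mu$-almost everywhere,
\[
\Xi_m(\omega)=\sum_{v\in\mathcal V}\sum_{n\geq0}e^{g'n}\,\frac{P_n^{m,v}(\omega)}{\mu(\omega^n)}\,x_n^{m,v}(\omega)^s .
\]
We have
\[
\int\Xi_m\,d\mu\leq\sum_{v\in\mathcal V}\E^\pi[W_m\mid w_mv]\leq C'e^{-gm}\sum_{v\in\mathcal V}c_0^{-|v|} .
\]
This is summable in $m$, so $\Xi_m\to0$ almost everywhere.

Fix $\omega$ for which $\Xi_m(\omega)\to0$ and for which \eqref{eq:typical} and Lemma~\ref{lem:robust} hold. There is $c_2$ with $\mu(\omega^n)\leq c_2e^{-n(h-\varepsilon)}$ for all $n$. By \eqref{eq:span}, some $v\in\mathcal V$ satisfies $\limsup_n\frac1n\ln\tr\Phi_{\omega^n}(\sigma_v)\geq\lambda_p$. Fix this $v$, and let $\delta,c$ be given by Lemma~\ref{lem:robust} for $\sigma_v,a,\varepsilon$. None of these choices depends on $m$.

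\paragraph{The controls along this record are exponentially small.}
We now count time from the end of $w_mv$, and write $u_n,x_n,P_n$ for the quantities along $w_mv\omega$. Take $m$ so large that $\|\rho^{m,v}-\sigma_v\|_2\leq\delta$ and
\[
\nu:=\max\Big\{\big(c_2\Xi_m(\omega)/c\big)^{1/(2s)},\ \max_{-N\leq j\leq0}\sqrt{x_j}\Big\}
\quad\text{satisfies}\quad Ke^{aN}\nu\leq\delta .
\]
We prove by induction that $|u_n|\leq\delta e^{-an}$ for all $n\geq1$.

Suppose that this holds for the steps before $n$. The probabilities $P_0,\dots,P_n$ do not depend on $u_n$ or on later controls, since unitary conjugation preserves the trace. We may thus apply Lemma~\ref{lem:robust}(i) with those controls replaced by zero. It gives $P_j\geq ce^{j(\lambda_p-\varepsilon)}$ for $0\leq j\leq n$. Each term of $\Xi_m(\omega)$ is bounded by the whole sum, so
\[
x_j^s\leq\Xi_m(\omega)\,e^{-g'j}\frac{\mu(\omega^j)}{P_j}\leq\frac{c_2\Xi_m(\omega)}{c}\,e^{-j(g'-D_p(\mu)-2\varepsilon)}\leq\nu^{2s}e^{-\varepsilon j}
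\qquad(0\leq j\leq n).
\]
Thus $\sqrt{x_j}\leq\nu e^{-aj}$ for $-N\leq j\leq n$. By \eqref{eq:quiet}, $|u_n|\leq K\nu e^{-a(n-N)}\leq\delta e^{-an}$, which completes the induction.

\paragraph{The contradiction.}
Both parts of Lemma~\ref{lem:robust} now apply to the full-rank state $\rho^{m,v}$. They give
\[
P_nx_n^s=P_n^{1-s}(P_nx_n)^s\geq\exp\big(n[(1-s)\lambda_p+s\lambda_q-\varepsilon-o(1)]\big).
\]
The term of index $(v,n)$ in $\Xi_m(\omega)$ is therefore at least $\exp(n[g'-D-2\varepsilon-o(1)])$, which tends to infinity. This contradicts $\Xi_m(\omega)<\infty$ and proves \eqref{eq:key}.

\paragraph{Conclusion.}
Let $\mu$ attain the minimum in \eqref{eq:var} at $s$. The affine function $f(t)=(1-t)D_p(\mu)+tD_q(\mu)$ dominates $\gamma$ on $[0,1]$ and equals it at $s$. Inequality \eqref{eq:key} says that $\Gamma(s)\leq\max\{f(0),f(s)\}$. Since $f(1)\geq0$, we have $(1-s)f(0)\leq f(s)$. Hence $\Gamma(s)\leq\gamma(s)/(1-s)$ for every $s\in(0,1)$.

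Let $s<s_+$. If $\gamma(s)\leq G$, then $f(s_+)\geq\gamma(s_+)\geq G\geq f(s)$. So $f$ is nondecreasing and $\Gamma(s)\leq\gamma(s)$. If $\gamma(s)>G$, the definition of $G$ forces $r(s)\leq G$, and so $\Gamma(s)\leq G$. With the lower bound of Theorem~\ref{thm:direct}, which is trivial if $G=0$, this proves (i) for $s<s_+$.

For $s=s_+<1$, Jensen's inequality gives $(t/s)\Gamma(s)\leq\Gamma(t)$ when $t<s$, and we let $t\uparrow s$.

Finally, let $s>s_+$. Then $0\leq\gamma(s)<G$, so $s_+>0$. As $x_n\leq1$, the function $\Gamma$ is nondecreasing, and $\Gamma(s)\geq\Gamma(s_+)=G$. This proves (ii). The last two assertions of the theorem follow from \eqref{eq:dom} and Lemma~\ref{lem:quiet}.
\end{proof}

\subsection{Weak controls and examples}

Either term of $\min\{\gamma(s),G\}$ can be the smaller one. We first consider weak controls.

\begin{proposition}
Assume (ID) and $\ell\geq2$. Then $G\to0$ as $\bar u\to0$. If (INV) also holds, then $\Gamma(1/2)=G$ for all small enough $\bar u$.
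\end{proposition}

\begin{proof}
Let $\Sg'=\bigoplus_{\beta\neq\bar\alpha}\Hs_\beta$, and let $y_n$ be the population outside $\Sg'$. The proofs of Proposition~\ref{prop:ID} and Lemma~\ref{lem:hold} apply with $\Sg'$ as the target, after exchanging $A$ and $A^c$ in the former. For each large $T$, there is thus $\eta\in(0,1/2)$ such that $y_0\leq\eta$ implies $\E_\rho^0[\sqrt{y_T}]\leq\sqrt\eta/4$ and $\E_\rho^0[y_j]\leq1/2$ for all $j$.

Up to time $T$, such expectations are uniformly continuous in the initial state and in the finitely many control values. For small $\bar u$, every controller therefore gives $\E_\rho^\pi[\sqrt{y_T}]\leq\sqrt\eta/2$ and $\E_\rho^\pi[y_j]\leq3/4$ for $j\leq T$, whenever $y_0\leq\eta$. In particular, $\Pb^\pi_\rho(y_T\leq\eta)\geq1/2$.

Start from a state supported in $\Sg'$ and iterate. Since $x_n^s\geq1-y_n$, we obtain from \eqref{eq:dom} that $dJ_L(s)\geq2^{-L/T-2}$ for all $L$ and $s$. Hence $G\leq\ln2/T$, which proves the first claim. For the second, $G\leq\gamma(1/2)$ once $\bar u$ is small, and Theorem~\ref{thm:main}(i) applies.
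\end{proof}

\begin{example}
Let $a>b>0$ with $a^2+b^2=1$. Take $V_1=\diag(a,b)$, $V_2=\diag(b,a)$, $\Sg=\mathbb Ce_1$, the Pauli matrix $H=\sigma_y$, and $\bar u=\pi/2$. All four assumptions hold, and $\gamma$ is maximal at $1/2$, where it equals $-\ln(2ab)$.

Starting from $I/2$, exchange the two levels whenever the second is the more populated. Then $x_n\leq2\det\rho_n$. The determinant identity familiar from purification (see \cite{LWLM}) reads $\E[\sqrt{\det\rho_n}]=\frac12(\sum_i|\det V_i|)^n=\frac12(2ab)^n$. Hence $G=\gamma(1/2)$, and $\Gamma(s)=\gamma(s)$ for all $s\leq1/2$.
\end{example}

The last example shows that $r$ alone does not determine $\Gamma$, and that (INV) cannot simply be dropped.

\begin{example}\label{ex:spin}
With $a,b$ as above, take $V_1=\diag(a,a,b)$, $V_2=\diag(b,b,a)$ and $\Sg=\mathbb Ce_1$. Let $H$ be the $x$-component of a spin one, and let $\bar u=\pi$. Assumption (INV) holds, and so does (T), because $\|QU(u)e_1\|^2=1-\cos^4(u/2)$. Assumption (ID) fails, so $\gamma=\Gamma=0$.

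On the other hand, $\mathbb Ce_3$ satisfies (ID) and (R), and $U(\pi)$ maps it onto $\Sg$. Stabilizing $\mathbb Ce_3$ for $L-1$ steps and then taking $u_L=\pi$ shows that $r(s)>0$ for all $s$.

Now let $b=0$, so that (INV) fails, while $\gamma$ is still zero. Apply $u=\pi/2$ after each outcome $1$ until outcome $2$ first appears. Then apply $u=\pi$ once and switch the control off. From that time on $x_n=0$. The waiting time has an exponential tail, because no eigenvector of $U(\pi/2)$ is orthogonal to $e_3$, so that $U(\pi/2)V_1$ has spectral radius less than one. From $I/3$ we have $x_n\geq1/4$ before that time, so the controller is quiet. Thus $\Gamma(s)>0=\gamma(s)$.
\end{example}

\section{Conclusion}

For invertible measurements and quiet controllers, and up to the order $s_+$, the best speed of stabilization in mean is the smaller of two quantities. The function $\gamma$ measures how fast the uncontrolled record rules out the complement of the target. The constant $G$ accounts for the cost of bringing the system there. Under transversality the bound applies to every controller. Threshold feedback approaches it for all these orders at once, and almost surely acts only finitely many times.

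Some questions remain open. For $s>s_+$ we have two-sided bounds but no formula. The constant $G$ is given by the asymptotics of finite-horizon problems, and we have no closed form for it in general. Finally, singular measurements can beat the rate $\gamma$, as Example~\ref{ex:spin} shows, and our converse does not cover controls that stay active near the target when (T) fails.

\end{document}
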